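# The Minimax Rate of Second-Order Calibration from Single Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free methods for second-order calibration ask for two independent labels per input. We show that perturbing the predictor's *input* can replace the second label, and we determine how well. Fix any known input population and any perturbation, and assume nothing about the label probabilities. For bucketed or perturbed scores, the minimax error of estimating second-order calibration error from $n$ single labels is $\Theta(n^{-1/2}+\rho_n)$, where $\rho_n$ is given by explicit semidefinite programs. The constants depend on neither the population nor the perturbation. We then prove a square law: $\mathcal E(n^2)\le\rho_n\le56\sqrt{\mathcal E(n^2)}$, where $\mathcal E(N)$ is the minimax excess Brier score after $N$ labels. Thus $n$ labels can calibrate epistemic uncertainty exactly when $n^2$ labels can eliminate it. For unit-norm embeddings of unrestricted dimension with Gaussian noise of level $\tau$, calibration of order $k$ takes $\exp\{(1-1/k+o(1))/(2\tau^2)\}$ single labels.

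## 1 Introduction

A second-order predictor reports a probability $m$ and an epistemic variance $\sigma^2$. It is calibrated when these are the mean and variance of the true label probability on each of its level sets (Johnson et al., 2024; Ahdritz et al., 2025).

There are two obstacles to checking this property. First, a finite sample may never revisit a level set. Ciosek, Rafiee, Ghiassian and Felicioni (2026) remove this obstacle by adding sech noise to the score, and obtain the rate $\tilde O(n^{-1/2})$. Second, one label cannot tell a fair coin from an unknown deterministic outcome (Barber, 2020). Those three calibration papers therefore use *2-snapshots*, which are pairs of independent labels for one input. Most datasets have none, and many outcomes cannot be repeated.

Two questions follow. Can a perturbation also remove the second obstacle? If so, is measuring epistemic uncertainty cheaper than collecting enough data to make it disappear?

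We answer both by moving the perturbation from the score to the input. The second calibration function then becomes a quadratic form in the label probabilities, which can be estimated from labels of different inputs. Our main result is that, for every population and perturbation, the minimax error $R_n$ satisfies
$$
R_n\asymp \frac1{\sqrt n}+\rho_n,
\qquad
\mathcal E(n^2)\le\rho_n\le56\sqrt{\mathcal E(n^2)}.\tag{1}
$$

**Contributions.**

1. **Single-label estimation** (Proposition 1): a U-statistic whose kernel solves a semidefinite program attains the rate in (1).
2. **The square law** (Proposition 2): calibration with $n$ labels is tied to learning with $n^2$ labels, without any regularity assumption.
3. **Tightness for every population and perturbation** (Proposition 3): no estimator improves the rate.
4. **Single-label Platt scaling** (Proposition 4): recalibration attains the same rate, and no way of producing calibrated variances escapes the square law.
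5. **All orders under Gaussian noise** (Proposition 5): we find the exact dimension-free exponents.

## 2 Setup

The input $X$ has a known distribution $p$ with full support on a finite set $\mathcal X$, such as a catalogue or a pool of unlabeled examples. No constant below depends on $|\mathcal X|$, so the population may be too large for any input to recur. The function $f^*(x)=P(Y=1\mid X=x)$ is arbitrary. We observe $n\ge2$ i.i.d. pairs $(X_i,Y_i)$.

An *input perturbation* is any known Markov kernel that generates a variable $U$ from $X$, independently of $Y$ given $X$. The deployed predictor sees only $U$, so the label probability it faces is
$$
g(u)=P(Y=1\mid U=u).
$$

**Definition 1 (Second-order calibration error).** A predictor maps $U$, possibly at random, to a score $S=(m,\sigma^2)\in[0,1]\times[0,\frac14]$. Put $v=m^2+\sigma^2$ and $\eta_j(s)=\mathbb E[g(U)^j\mid S=s]$. Then
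$$
\mathrm{CE}_2=\mathbb E|\eta_1(S)-m|+\mathbb E|\eta_2(S)-v|.
$$

This is the definition of Ciosek et al. (2026), applied to the pair $(U,Y)$.

**Definition 2 (Regular scores).** A predictor is *$B$-regular* if, given $U=u$, its score has a density $\kappa_s(u)\le1$ with respect to a fixed measure $\nu(ds)$ of total mass at most $B$.

A predictor with $B$ values is $B$-regular. After sech perturbation of its score with bandwidth $h$, any predictor is $O(1+h^{-2})$-regular. We treat $B\ge2$ as fixed.

**Intuitions.** The quantity $\mathrm{Var}(g(U)\mid S)$ is the Brier score that unlimited training on $U$ would remove from a first-order calibrated predictor. By Jensen's inequality, it is also a lower bound on $\mathrm{Var}(f^*(X)\mid S)$. The perturbation need not harm an existing bucketed predictor, because $U$ may consist of its score together with a noisy copy of $X$.

**Goals.** We compare two minimax risks:
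$$
R_n=\sup_{S\ B\text{-regular}}\ \inf_{\widehat{\mathrm{CE}}_2}\ \sup_{f^*}\ \mathbb E|\widehat{\mathrm{CE}}_2-\mathrm{CE}_2|,
\qquad
\mathcal E(N)=\inf_{\hat g}\ \sup_{f^*}\ \mathbb E(\hat g(U)-g(U))^2 .
$$
The first uses $n$ labels and the second uses $N$. In both, the population and the perturbation are fixed.

| | Ciosek et al. (2026) | This paper |
|---|---|---|
| Data | 2-snapshots | single labels, known population |
| Intervention | perturb the score | also perturb the input |
| Target | moments of $f^*(X)$ | moments of $g(U)$ |
| Rate | $\tilde\Theta(n^{-1/2})$ | $\Theta(n^{-1/2}+\rho_n)$ |

## 3 The Input Perturbation, Quadratic Forms and Estimation

**Key insight: the second moment is a quadratic form.** Let $Tf(u)=\mathbb E[f(X)\mid U=u]$, so that $g=Tf^*$. For a weight function $w$ with $\|w\|_\infty\le1$, define
$$
K_w=T^*wT,\qquad\text{so that}\qquad \mathbb E[w(U)g(U)^2]=\langle f^*,K_wf^*\rangle .
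$$
Inner products are in $L^2(p)$, and a function used as an operator acts by multiplication. Both $T$ and $T^*$ are conditional expectations. Hence the symmetric operator $K_w$ is a contraction on $L^2$ and on $L^\infty$.

### 3.1 The semidefinite program

We identify an operator $H$ with its kernel through $Hf(x)=\sum_{x'}H(x,x')f(x')p(x')$. For independent $X,X'$ we then have $\operatorname{tr}H=\mathbb EH(X,X)$ and $\|H\|_{\rm HS}^2=\mathbb EH(X,X')^2$.

**Definition 3.** For a symmetric operator $K$, let
$$
\rho_n(K)=\min\Big\{\mathbb E\lambda(X)+\frac{\|H\|_{\rm HS}}n:\ -\lambda\preceq K-H\preceq\lambda\Big\},\tag{2}
$$
where $\lambda:\mathcal X\to[0,\infty)$ and $H$ is symmetric. Put $\rho_n=\sup_{\|w\|_\infty\le1}\rho_n(K_w)$.

The first term bounds the bias from replacing $K$ by $H$. The second bounds the noise in estimating the quadratic form of $H$.

### 3.2 The quadratic-form lemmas

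Let $(\lambda,H)$ solve (2) for $K_w$, and let $\Pi$ be the indicator of $\{\lambda\le1\}$. Define
$$
\hat Q_w=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\,\Pi(X_i)H(X_i,X_j)\Pi(X_j).\tag{3}
$$

**Lemma 1.** For every $f^*$, the root mean squared error of $\hat Q_w$ as an estimate of $\langle f^*,K_wf^*\rangle$ is at most $3\rho_n(K_w)+4/\sqrt n$.

The converse is our main technical step.

**Lemma 2.** Write $f=2f^*-1$. Suppose that an estimator of $\langle f,K_wf\rangle$ from $n$ labels has expected absolute error at most $r$ for every $f^*$. Then
$$
\rho_n(K_w)\le 8000\,r+2000/\sqrt n .
$$

The proofs are in Appendices A.1 and B.1.

## 4 Our Algorithm and Estimator

Let $\pi_j(s)=\mathbb E[\kappa_s(U)g(U)^j]$. Then $\pi_0$ is known, $\eta_j=\pi_j/\pi_0$, and
$$
\mathrm{CE}_2=\int\big(|\pi_1-m\pi_0|+|\pi_2-v\pi_0|\big)\,d\nu.\tag{4}
$$

**Algorithm 1 (Second-order calibration error from single labels).**

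1. For each score $s$, set $\hat\pi_1(s)=\frac1n\sum_iY_i\,(T^*\kappa_s)(X_i)$.
2. For each score $s$, solve (2) for $K_{\kappa_s}$, choosing the minimizer of least Euclidean norm. Set $\hat\pi_2(s)=\hat Q_{\kappa_s}$.
3. Obtain $\widehat{\mathrm{CE}}_2$ by substituting $\hat\pi_1,\hat\pi_2$ into (4).
4. Return $\widehat{\mathrm{CE}}_2$ and $\hat\eta_j=\hat\pi_j/\pi_0$.

The programs do not involve the labels, so they can be solved in advance.

## 5 Main Theoretical Result

**Proposition 1 (Estimation from single labels).** For every population, perturbation, $B$-regular predictor and $f^*$,
$$
\mathbb E|\widehat{\mathrm{CE}}_2-\mathrm{CE}_2|\le B\big(3\rho_n+5/\sqrt n\big).
$$

**Proposition 2 (The square law).** For every population and perturbation,
$$
\mathcal E(n^2)\le\rho_n(T^*T)\le\rho_n\le56\sqrt{\mathcal E(n^2)}.
$$

Both are proved in Appendix A. Section 8 shows that each end of Proposition 2 is attained up to a constant.

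**Origin of the square.** A learner averages $N$ terms that are linear in the labels, whereas (3) averages about $n^2$ products. We show that, up to constants, the best learner is linear and the best calibration estimator is quadratic. The two risks are then values of closely related semidefinite programs.

**Comparison with snapshots.** Single labels achieve the rate $n^{-1/2}$ whenever $\mathcal E(N)=O(N^{-1/2})$. They can also do so when $\mathcal E(n)$ is of constant order, so that the sample is far too small for learning. Example 1 with $n$ equally likely cells is such a case.

## 6 Lower Bound and Minimax Optimality for Every Perturbation

**Proposition 3 (Minimax lower bound).** There is an absolute constant $c>0$ such that, for every population, every perturbation and all $n,B\ge2$,
$$
R_n\ge c\big(\rho_n+1/\sqrt n\big).
$$

Together with Propositions 1 and 2, this establishes (1). In particular, along any sequence of populations and perturbations with $n\to\infty$,
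$$
R_n\to0\quad\Longleftrightarrow\quad\mathcal E(n^2)\to0 .
$$

The proof, in Appendix B, rounds a dual solution of (2) to two priors on $f^*$ that are hard to distinguish. The target need not concentrate under either prior, so the usual two-prior argument does not apply. We repair this by conditioning on a noisy copy of the underlying Gaussian field. That observation determines the target to within $O(n^{-1/2})$ under each prior, while changing the gap between the priors by only $O(n^{-1/2})$.

## 7 Second-Order Platt Scaling

We use the recalibration map of Ciosek et al. (2026) with our estimates. Clip $\hat\eta_1$ to $[0,1]$ and call the result $a$. Clip $\hat\eta_2$ to $[a^2,a]$ and call the result $b$. Report $\hat S=(a(S),\,b(S)-a(S)^2)$.

**Proposition 4.** For every $B$-regular predictor and every $f^*$,
$$
\mathbb E\,\mathrm{CE}_2(\hat S)\le B\big(3\rho_n+7/\sqrt n\big).
$$
Conversely, let any procedure construct a predictor $\tilde S$, with input $U$, from $n$ single labels. Then, for an absolute constant $c>0$,
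$$
\sup_{f^*}\mathbb E\,\mathrm{CE}_2(\tilde S)\ge c\big(\mathcal E(n^2)+1/\sqrt n\big).
$$

The converse covers ensembles, Bayesian methods and evidential models. The proofs are in Appendices A.2 and B.2.

## 8 Examples

**Example 1: deterministic features.** Let $U$ be a function of $X$, and call its level sets cells. Then
$$
\rho_n\asymp\min_{A}\Big\{P(U\notin A)+\frac{\sqrt{|A|}}n\Big\},
$$
where $A$ ranges over sets of cells. For the upper bound, take $H=K_{w1_A}$ and $\lambda=1_{\{U\notin A\}}$. For the lower bound, take $w=1$ and let $A$ contain the cells on which $\lambda$ has mean at most $1/2$. The normalized indicator $e$ of each such cell satisfies $\langle e,He\rangle\ge1/2$. Hence $\|H\|_{\rm HS}\ge\sqrt{|A|}/2$ and $\mathbb E\lambda\ge P(U\notin A)/2$.

Taking $U=X$ on a huge uniform population recovers the single-label impossibility. With $J\le n^2$ equally likely cells, $\rho_n\asymp\sqrt J/n$ and $\mathcal E(n^2)\le J/n^2$. The upper end of Proposition 2 is therefore attained.

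**Example 2: no near-duplicates.** Let $X$ be uniform on $\{\pm1\}^d$, and flip each bit with probability $(1-\theta)/2$, where $0<\theta<1$. Fix $D\ge1$ and let $d\to\infty$ with $d^{(D-1)/2}\ll n\ll d^{D/2}$. Then
$$
\rho_n\to\theta^{2D},\qquad \mathcal E(n^2)\asymp\theta^{2D}
$$
(Appendix A.4). This attains the lower end of Proposition 2. Polynomially many labels give any fixed accuracy, although with high probability every two sampled inputs differ in about half their bits.

**Example 3: noisy embeddings and higher orders.** Let $U=\phi(X)+\tau Z$, where $\|\phi(x)\|_2\le1$ and $Z$ is standard Gaussian in $\mathbb R^d$. Put $\Lambda=1/(2\tau^2)$. For a score $S=(m_1,\dots,m_k)\in[0,1]^k$, define $\mathrm{CE}_k=\sum_{j\le k}\mathbb E|\eta_j(S)-m_j|$.

**Proposition 5 (Gaussian perturbation).**

(a) Let the input distribution be arbitrary and *unknown*, and let the predictor be arbitrary. In every dimension, $\mathrm{CE}_2$ can be estimated from $n$ single labels with expected error at most $7e^\Lambda/\sqrt n$.

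(b) Fix $k\ge2$, $B$ and $0<\varepsilon<2^{-k}k!/k^k$. Take the worst case over dimensions, embeddings, known populations and $B$-regular predictors. Let $n_k$ be the number of labels needed to estimate $\mathrm{CE}_k$ with expected error $\varepsilon$. Let $n_{\rm learn}$ be the number needed for excess Brier score $\varepsilon$. As $\tau\to0$,
$$
\log n_k=(1-1/k+o(1))\Lambda,\qquad \log n_{\rm learn}=(1+o(1))\Lambda .
$$

The saving over learning is thus quadratic at order two and fades as the order grows. The proof is in Appendix C.

## 9 Related Work

**Higher-order calibration.** Johnson et al. (2024) and Ahdritz et al. (2025) base epistemic guarantees on repeated labels. From Ciosek et al. (2026) we take the error criterion, the recalibration map and the strategy of perturbing a system so that it can be evaluated. Barber (2020) and Bengs et al. (2023) give obstructions for single labels. Perez-Lebel et al. (2023) bound the grouping loss from below using partitions of the features. Hore and Barber (2025) randomize inputs to obtain local conformal guarantees.

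**Measuring with less data than learning.** The closest results are two special square-root phenomena. Lee and Barber (2021) show that distribution-free confidence intervals for a regression function can shrink when the effective support size is below $n^2$, and cannot when it is far above. This is the threshold in Example 1. Kong and Valiant (2018) estimate the variance explained by linear models from $O(\sqrt d)$ isotropic samples. Proposition 2 holds for every perturbation and does not need a notion of support size or dimension. The exponent $1-1/k$ is familiar from Rényi entropy estimation (Acharya et al., 2017). The truncation in Appendix C comes from channel resolvability (Han and Verdú, 1993).

**Quadratic functionals.** Classical optimality results treat smoothness classes or diagonal forms in sequence models (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990). Quadratic estimators can be suboptimal in other settings (Cai and Low, 2005). Juditsky and Nemirovski (2020) design estimators of general quadratic forms by convex programming. To our knowledge, Lemmas 1 and 2 are the first matching bounds for this class of non-diagonal forms over all bounded regression functions. Our rounding is due to Krivine (1979). Lemma 3 is related to the near-optimality of linear recovery (Juditsky and Nemirovski, 2018).

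## 10 Conclusion

Input perturbation makes second-order calibration possible from ordinary labeled data. For every known population and perturbation, the minimax rate is $n^{-1/2}+\rho_n$, and it vanishes exactly when $n^2$ labels suffice for learning. The variance being calibrated is that of $P(Y=1\mid U)$. Variation in $f^*$ that the perturbation hides is counted as aleatoric, and Example 1 shows that some such concession is unavoidable on large populations. Appendix D lists open questions.

## A Proofs

### A.1 Proof of Lemma 1

Write $K=K_w$ and $H'=\Pi H\Pi$. The mean of (3) is $\langle f^*,H'f^*\rangle$.

**Bias.** Since $K$ is symmetric and contracts $L^\infty$,
$$
|\langle f^*,Kf^*\rangle-\langle\Pi f^*,K\Pi f^*\rangle|
=|\langle(1-\Pi)f^*,K(f^*+\Pi f^*)\rangle|\le2P(\lambda>1)\le2\mathbb E\lambda .
$$
The constraint in (2) gives $|\langle\Pi f^*,(K-H)\Pi f^*\rangle|\le\mathbb E\lambda$. The bias is therefore at most $3\mathbb E\lambda$.

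**Variance.** We have $\|\Pi(K-H)\Pi\|_{\rm op}\le1$, so $\|H'\|_{\rm op}\le2$. Hoeffding's variance formula for U-statistics gives
$$
\mathrm{Var}(\hat Q_w)\le\frac4n\|H'f^*\|^2+\frac{2\|H'\|_{\rm HS}^2}{n(n-1)}\le\frac{16}n+\frac{4\|H\|_{\rm HS}^2}{n^2}.
$$
Adding the bias and the standard deviation proves the lemma. ∎

### A.2 Proof of Proposition 1 and the upper bound in Proposition 4

The estimate $\hat\pi_1(s)$ is an unbiased average of variables in $[0,1]$. Together with Lemma 1, this gives
$$
\mathbb E\|\hat\pi_1-\pi_1\|_{L^1(\nu)}\le B/\sqrt n,\qquad
\mathbb E\|\hat\pi_2-\pi_2\|_{L^1(\nu)}\le B(3\rho_n+4/\sqrt n).
$$
Proposition 1 follows from (4) and the triangle inequality.

For recalibration we follow the clipping argument of Ciosek et al. (2026). Because $\eta_1^2\le\eta_2\le\eta_1$, the distance from $\eta_2$ to $[a^2,a]$ is at most $2|a-\eta_1|$. Hence $|b-\eta_2|\le|\hat\eta_2-\eta_2|+2|a-\eta_1|$. Both $a(S)$ and $b(S)$ are functions of $\hat S$. Conditionally on the data, Jensen's inequality yields
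$$
\mathrm{CE}_2(\hat S)\le\mathbb E|a-\eta_1|+\mathbb E|b-\eta_2|
\le3\|\hat\pi_1-\pi_1\|_{L^1(\nu)}+\|\hat\pi_2-\pi_2\|_{L^1(\nu)}.
$$
Taking expectations finishes the proof. ∎

### A.3 Proof of Proposition 2

Let $K=T^*T$ and define
$$
\begin{aligned}
\omega(N)&=\max\{\operatorname{tr}K\Sigma:\ 0\preceq\Sigma\preceq I/N,\ \Sigma(x,x)\le1\ \text{for all }x\}\\
&=\min\{\mathbb E\lambda+\operatorname{tr}H/N:\ K\preceq\lambda+H,\ \lambda\ge0,\ H\succeq0\}.
\end{aligned}\tag{5}
$$
The two programs are dual and both are strictly feasible, so their values agree and are attained.

Take a minimizer $(\lambda,H)$. Since $\|Tf\|^2\le\|\lambda^{1/2}f\|^2+\|H^{1/2}f\|^2$, the map $(\lambda^{1/2}f,H^{1/2}f)\mapsto Tf$ extends to a linear contraction. We can therefore write
$$
T=T_1+T_2,\qquad T_1^*T_1\preceq\lambda,\qquad T_2^*T_2\preceq H.\tag{6}
$$

**Lemma 3.** $\omega(N)/64\le\mathcal E(N)\le\omega(N)$.

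*Proof.* Let $T_2(u,x)$ be the kernel of $T_2$. The learner $\hat g=\frac1N\sum_iY_iT_2(\cdot,X_i)$ has squared bias $\|T_1f^*\|^2\le\mathbb E\lambda$. Its variance is at most $\|T_2\|_{\rm HS}^2/N\le\operatorname{tr}H/N$. This proves the upper bound.

For the lower bound we use the van Trees argument. Take a maximizer $\Sigma$ in (5). Let $\vartheta$ be standard Gaussian on $L^2(p)$, let $\xi=\Sigma^{1/2}\vartheta$, and set
$$
f^*(x)=\tfrac12+\tfrac14e^{\Sigma(x,x)/2}\sin\xi(x)\in(0,1).
$$
Since $\mathbb E\cos\xi(x)=e^{-\Sigma(x,x)/2}$, the mean derivative of $g$ with respect to $\vartheta$ is $D=\frac14T\Sigma^{1/2}$. Thus $\|D\|_{\rm HS}^2=\omega(N)/16$.

A label at $x$ carries Fisher information at most $e/(4-e)<3$ about $\xi(x)$. Let $\ell$ be the gradient in $\vartheta$ of the log joint density of $\vartheta$ and the data. Then
$$
\mathbb E[\ell\otimes\ell]\preceq I+3N\Sigma\preceq4I .
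$$
We may assume that $\hat g$ takes values in $[0,1]$. Integration by parts and Cauchy–Schwarz give
$$
\|D\|_{\rm HS}^2=\mathbb E\langle\hat g-g,D\ell\rangle\le2\|D\|_{\rm HS}\big(\mathbb E\|\hat g-g\|^2\big)^{1/2}.
$$
The Bayes risk is therefore at least $\omega(N)/64$. ∎

It remains to compare $\rho_n$ with $\omega=\omega(n^2)$, which is positive.

**Step 1: $\omega\le\rho_n(K)$.** A maximizer $\Sigma$ in (5) satisfies $\|\Sigma\|_{\rm HS}^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma\le n^{-2}$. For any $(\lambda,H)$ feasible in (2),
$$
\operatorname{tr}K\Sigma\le\operatorname{tr}\lambda\Sigma+\operatorname{tr}H\Sigma\le\mathbb E\lambda+\|H\|_{\rm HS}/n .
$$

**Step 2: $\rho_n\le7\sqrt\omega$.** Use (6) with $N=n^2$, and let $\Pi=1_{\{\lambda\le1\}}$. Put
$$
A=T_2\Pi,\qquad T'=T-A=T(1-\Pi)+T_1\Pi .
$$
Since $A=T\Pi-T_1\Pi$, we have $\|A\|_{\rm op}\le2$. Also $\|A\|_{\rm HS}\le n\sqrt\omega$ and $\|T'f\|^2\le2\langle f,\lambda f\rangle$.

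For $\|w\|_\infty\le1$, the identity $K_w-A^*wA=T^*wT'+T'^*wA$ gives
$$
|\langle f,(K_w-A^*wA)f\rangle|\le3\|f\|\,\|T'f\|\le\langle f,\lambda'f\rangle,
\qquad \lambda'=\tfrac32\sqrt\omega+\frac{3\lambda}{\sqrt\omega}.
$$
Thus $(\lambda',A^*wA)$ is feasible in (2). Its cost is at most $\frac92\sqrt\omega+2\sqrt\omega$.

Combining both steps with Lemma 3 proves the proposition. ∎

### A.4 Details of Example 2

The operator $T$ multiplies Fourier characters of degree $j$ by $\theta^j$. Let $P_{\ge D}$ project onto degrees at least $D$. In (2), take $\lambda=\theta^{2D}$ and $H=K_w-P_{\ge D}K_wP_{\ge D}$. This $H$ has rank $O(d^{D-1})$ and norm at most 2, so $\rho_n\le\theta^{2D}+o(1)$.

Now let $\Sigma$ be the projection onto degree $D$, divided by $\binom dD$. Its diagonal equals 1, and for large $d$ it is feasible in (5) with $N=n^2$. Hence $\theta^{2D}\le\omega(n^2)\le\rho_n$. Lemma 3 gives the claim about $\mathcal E(n^2)$. ∎

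## B Matching Lower Bound on Rate

### B.1 Proof of Lemma 2

Write $K=K_w$ and $\rho=\rho_n(K)$. Recode the labels as $\pm1$, so that their conditional mean is $f$. We first suppose that an estimator $\hat Q$ has *root mean squared* error at most $r_2$ for every $f$, and show that
$$
r_2\ge\rho/400-2/\sqrt n.\tag{7}
$$

**Step 1: Duality.** Attach multipliers $\Sigma_+,\Sigma_-\succeq0$ to the two constraints in (2). The program is strictly feasible, so strong duality provides $\Sigma=\Sigma_+-\Sigma_-$ with
$$
\operatorname{tr}K\Sigma=\rho,\qquad \|\Sigma\|_{\rm HS}\le1/n,\qquad \Sigma_+(x,x)+\Sigma_-(x,x)\le1 .
$$
Write $\Sigma_+$ and $\Sigma_-$ as Gram kernels of vectors $u_x$ and $v_x$. Pad $(u_x,v_x)$ and $(u_x,-v_x)$ to unit length, using one new coordinate for each of the two families. This gives unit vectors $a_x,b_x$ with $\langle a_x,b_{x'}\rangle=\Sigma(x,x')$.

**Step 2: Two priors.** Let $\gamma=1/48$ and $c_j=(2\gamma^{2j+1}/(2j+1)!)^{1/2}$. Following Krivine, form
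$$
\bigoplus_{j\ge0}c_j\,a_x^{\otimes(2j+1)},\qquad \bigoplus_{j\ge0}(-1)^jc_j\,b_x^{\otimes(2j+1)}.
$$
Their squared norms are $2\sinh\gamma<1$. Padding again gives unit vectors $a'_x,b'_x$ with
$$
\langle a'_x,b'_{x'}\rangle=2\sin(\gamma\Sigma(x,x')).
$$
Let $\mathcal G$ be standard Gaussian on their span. Under the prior $P_\pm$, set
$$
\xi_1(x)=\langle\mathcal G,a'_x\rangle,\qquad \xi_2(x)=\pm\langle\mathcal G,b'_x\rangle,\qquad
f=\tfrac12\big(\varphi(\xi_1)+\varphi(\xi_2)\big).
$$
Here $\varphi(t)=\mathbb E\,\mathrm{sign}(t+Z)$ for a standard normal $Z$.

View $\xi=(\xi_1,\xi_2)$ as a Gaussian vector in $\mathbb H=L^2(p)\oplus L^2(p)$, with covariance operator $C_\pm$. Then $\operatorname{tr}C_\pm=2$. The difference $\Delta=C_+-C_-$ has zero diagonal blocks, and each off-diagonal block has entries $4\sin(\gamma\Sigma(x,x'))$. Hence
$$
\|\Delta\|_{\rm HS}^2\le32\gamma^2/n^2.\tag{8}
$$

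Let $Q(\xi)=\langle f,Kf\rangle$. The arcsine formula for signs of correlated Gaussians gives
$$
\mathbb E_\pm\big[\varphi(\xi_1(x))\varphi(\xi_2(x'))\big]=\pm\tfrac2\pi\arcsin\big(\sin(\gamma\Sigma(x,x'))\big)=\pm\tfrac{2\gamma}\pi\Sigma(x,x').
$$
Each of $\xi_1$ and $\xi_2$ has the same law under both priors. Only the cross term of $Q$ changes, so
$$
\mathbb E_+Q-\mathbb E_-Q=\tfrac{2\gamma}\pi\rho.\tag{9}
$$

We also need two derivative bounds. The functions $\varphi,\varphi',\varphi''$ are bounded by 1. In a direction $\zeta\in\mathbb H$, the first two derivatives of $f$ therefore satisfy $\|\dot f\|_2\le\|\zeta\|/\sqrt2$ and $\|\ddot f\|_1\le\|\zeta\|^2/2$. Moreover,
$$
\dot Q=2\langle Kf,\dot f\rangle,\qquad \ddot Q=2\langle\dot f,K\dot f\rangle+2\langle Kf,\ddot f\rangle .
$$
Since $\|K\|_{\rm op}\le1$ and $\|Kf\|_\infty\le1$,
$$
\|\nabla Q\|\le\sqrt2,\qquad\|\nabla^2Q\|_{\rm op}\le2.\tag{10}
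$$

**Step 3: Conditioning concentrates the target.** Let $O=\xi+n^{-1/2}\mathcal Z$, where $\mathcal Z$ is an independent standard Gaussian on $\mathbb H$. Under $P_\pm$,
$$
\xi\mid O\sim N(G_\pm O,\,G_\pm/n),\qquad G_\pm=C_\pm(C_\pm+I/n)^{-1}.
$$
We have $0\preceq G_\pm\preceq I$ and $\|G_\pm\|_{\rm HS}^2\le\operatorname{tr}G_\pm\le2n$. Put $M_\pm(O)=\mathbb E_\pm[Q\mid O]$. The Gaussian Poincaré inequality and (10) give $\mathbb E_\pm(Q-M_\pm(O))^2\le2/n$. Consequently,
$$
\|\hat Q-M_\pm(O)\|_{L^2(P_\pm)}\le r':=r_2+\sqrt{2/n}.\tag{11}
$$

**Step 4: Conditioning preserves the gap.** We can write $M_-(o)=\mathbb E\,Q(G_-o+\zeta)$ with $\zeta\sim N(0,G_-/n)$. Therefore
$$
\nabla^2M_-=G_-\,\mathbb E[\nabla^2Q]\,G_-,\qquad \|\nabla^2M_-\|_{\rm HS}\le2\sqrt{2n}.
$$
The two centered Gaussian laws of $O$ have covariances differing by $\Delta$. Interpolating linearly between these covariances and using (8),
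$$
|\mathbb E_+M_--\mathbb E_-M_-|\le\tfrac12\|\Delta\|_{\rm HS}\sup_o\|\nabla^2M_-(o)\|_{\rm HS}\le8\gamma/\sqrt n .
$$
Since $\mathbb E_\pm M_\pm=\mathbb E_\pm Q$, equation (9) implies
$$
\mathbb E_+[M_+-M_-]\ge\tfrac{2\gamma}\pi\rho-8\gamma/\sqrt n.\tag{12}
$$

**Step 5: Change of measure.** Generate the labels as follows. Draw $J_i$ uniformly from $\{1,2\}$ and $Z_i$ standard normal, all independently. Set $V_i=\xi_{J_i}(X_i)+Z_i$ and output $\mathrm{sign}(V_i)$. This label has conditional mean $f(X_i)$.

Condition on the design $z_i=(X_i,J_i)$. The vector $(\sqrt nO,V_1,\dots,V_n)$ is then centered Gaussian with covariance
$$
\Gamma_\pm=I+LC_\pm L^*,\qquad L\xi=(\sqrt n\,\xi,\xi(z_1),\dots,\xi(z_n)).
$$
Because $\Delta(z,z)=0$,
$$
\|\Gamma_+-\Gamma_-\|_{\rm HS}^2=n^2\|\Delta\|_{\rm HS}^2+2n\sum_i\|\Delta(\cdot,z_i)\|^2+\sum_{i\ne j}\Delta(z_i,z_j)^2 .
$$
Each $z_i$ has law $p/2$ on the two copies of $\mathcal X$. The expectation of this display is thus at most
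$$
(1+1+\tfrac14)\,n^2\|\Delta\|_{\rm HS}^2\le72\gamma^2=1/32 .
$$
So the design event $\mathcal A=\{\|\Gamma_+-\Gamma_-\|_{\rm HS}^2\le1/16\}$ has probability at least $1/2$. It is independent of $O$.

Let $d_j$ be the eigenvalues of $\Gamma_-^{-1/2}(\Gamma_+-\Gamma_-)\Gamma_-^{-1/2}$. Since $\Gamma_-\succeq I$, we have $\sum_jd_j^2\le1/16$ on $\mathcal A$. There, the conditional likelihood ratio of $P_+$ to $P_-$ has second moment
$$
\prod_j(1-d_j^2)^{-1/2}\le(15/16)^{-1/2}<2
$$
under $P_-$. Cauchy–Schwarz and (11) now give
$$
P(\mathcal A)\,\mathbb E_+[M_+-M_-]\le\mathbb E_+|M_+-\hat Q|+\mathbb E_+\big[1_{\mathcal A}|\hat Q-M_-|\big]\le(1+\sqrt2)\,r'.
$$
Hence $\mathbb E_+[M_+-M_-]\le5r'$. Comparing with (12) proves (7).

**Step 6: Absolute error.** Suppose an estimator has expected absolute error at most $r$. The median of five independent copies errs by more than $t$ with probability at most $10(r/t)^3$. Integrating this tail shows that its root mean squared error is at most $4r$. Apply (7) with $5n$ labels. Since (2) gives $\rho_{5n}(K)\ge\rho/5$, we obtain $4r\ge\rho/2000-1/\sqrt n$. ∎

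### B.2 Proof of Proposition 3 and the converse in Proposition 4

Given $w$, let the predictor report $(0,0)$ with probability $(1+w(U))/2$ and $(1,0)$ otherwise. It is 2-regular. Since $g=(1+Tf)/2$,
$$
\mathrm{CE}_2=\mathbb E[1-w]+\mathbb E[w(g+g^2)]
=1-\tfrac14\mathbb Ew+\langle T^*w,f\rangle+\tfrac14\langle f,K_wf\rangle .
$$
The first two terms are known. A sample mean estimates the third with expected error at most $1/\sqrt n$. The minimax error for $\langle f,K_wf\rangle$ is therefore at most $4R_n+4/\sqrt n$. Lemma 2 and a supremum over $w$ give $\rho_n\le C(R_n+1/\sqrt n)$ for an absolute constant $C$.

Next take $w=1$, and compare the constant functions $f^*=\frac12$ and $f^*=\frac12+\frac1{4\sqrt n}$. Their calibration errors differ by at least $1/(4\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. Le Cam's two-point bound gives $R_n\ge c/\sqrt n$. The two inequalities prove Proposition 3.

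For Proposition 4, let $\tilde v$ be the second moment reported by $\tilde S$. Its population mean can be computed from $p$ and the perturbation. This mean differs from
$$
\mathbb Eg^2=\tfrac14+\tfrac12\mathbb Ef+\tfrac14\langle f,T^*Tf\rangle
$$
by at most $\mathrm{CE}_2(\tilde S)$. The same two arguments, applied to $\mathbb Eg^2$, give the lower bound $c(\rho_n(T^*T)+1/\sqrt n)$. Proposition 2 completes the proof. ∎

## C Proof of Proposition 5

Let $q_x$ and $q$ be the densities of $N(\phi(x),\tau^2I)$ and $N(0,\tau^2I)$. Let $d_0$ be the density of $U$, and put $d_j=g^jd_0$.

**Part (a).** Use $\hat d_0=\frac1n\sum_iq_{X_i}$ and $\hat d_1=\frac1n\sum_iY_iq_{X_i}$. Since $\int q_x^2/q\le e^{2\Lambda}$, Cauchy–Schwarz gives
$$
\mathbb E\|\hat d_j-d_j\|_1\le e^\Lambda/\sqrt n\qquad(j=0,1).
$$
Set $\hat d_2=\hat d_1^2/\hat d_0$. On the cone $0\le y\le x$, the partial derivatives of $y^2/x$ are bounded by 2 in $y$ and by 1 in $x$. Hence $|\hat d_2-d_2|\le2|\hat d_1-d_1|+|\hat d_0-d_0|$.

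Let $\mu_j$ be the image of $d_j$ under the predictor. Then $\mathrm{CE}_2=\|\mu_1-m\mu_0\|+\|\mu_2-v\mu_0\|$ in the total variation norm of signed measures. Taking images contracts this norm, and $m+v\le9/4$. The plug-in estimate therefore errs by at most
$$
3\|\hat d_1-d_1\|_1+\tfrac{13}4\|\hat d_0-d_0\|_1 ,
$$
which proves (a).

**Part (b), upper bounds.** The kernel of $T$ is $t(u,x)=q_x(u)/d_0(u)$. Fix $\delta\in(0,1)$ and set
$$
\log M=\Lambda+\tau^{-1}\sqrt{2\log(1/\delta)}+\log(1/\delta)=(1+o(1))\Lambda .
$$
Under the joint law of $(X,U)$,
$$
\log\frac{q_X(U)}{q(U)}=\frac{\|\phi(X)\|^2}{2\tau^2}+\frac{\langle\phi(X),Z\rangle}\tau .
$$
Markov's inequality gives $P(q(U)/d_0(U)>1/\delta)\le\delta$. Together with a Gaussian tail bound, this shows $P(t(U,X)>M)\le2\delta$.

Put $\bar t=t1_{\{t\le M\}}$ and $\bar g(u)=\sum_x\bar t(u,x)f^*(x)p(x)$. Then $0\le\bar g\le g$ and $\mathbb E(g-\bar g)\le2\delta$. For $j\le k$, estimate $\pi_j(s)$ by the U-statistic with kernel
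$$
\mathbb E_U\Big[\kappa_s(U)\prod_{i\le j}y_i\,\bar t(U,x_i)\Big].
$$
Its mean is $\mathbb E[\kappa_s\bar g^j]$, so its bias is at most $2k\delta$.

The conditional mean of this kernel given $l\ge1$ of its arguments is at most $\mathbb E_U\prod_{i\le l}\bar t(U,x_i)$. That function is bounded by $M^{l-1}$ and has mean at most 1. Its second moment is therefore at most $M^{l-1}$. By Hoeffding's formula, the variance of the U-statistic is at most
$$
C_k\sum_{l=1}^k M^{l-1}/n^l .
$$
This is $O_k(1/A)$ when $n\ge AM^{1-1/k}$ and $A\ge1$. Integrating over $\nu$, and choosing $\delta$ and $A$ in terms of $k,B,\varepsilon$, gives the upper bound on $n_k$.

The learner $\frac1N\sum_iY_i\bar t(\cdot,X_i)$ has excess Brier score at most $2\delta+M/N$. This gives the upper bound on $n_{\rm learn}$.

**Part (b), lower bounds.** Fix $\beta\in(0,1)$. Let $\phi(X)$ be uniform on $J=\lfloor e^{(1-\beta)\Lambda}\rfloor$ coordinate vectors. Since $\tau\sqrt{2\log J}\le\sqrt{1-\beta}$, the largest coordinate of $U$ identifies $X$ with probability $1-o(1)$. As $g$ is the best predictor of $f^*(X)$ from $U$, it follows that $\mathbb E(g(U)-f^*(X))^2=o(1)$, uniformly in $f^*$. For the predictor that always reports zero,
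$$
\mathrm{CE}_k=\frac1J\sum_x\sum_{j\le k}f^*(x)^j+o(1).
$$

Consider two priors with i.i.d. values $f^*(x)$. Each puts mass $2^{1-k}\binom ki$ at $i/k$, the first for even $i$ and the second for odd $i$. Their first $k-1$ moments agree, and their $k$th moments differ by $2^{1-k}k!/k^k$. Thus $\mathrm{CE}_k$ concentrates at two values separated by this amount.

If $n=o(J^{1-1/k})$, then with probability $1-o(1)$ no input is drawn $k$ times. On that event the two data laws coincide. Every estimator then has worst-case expected error at least $2^{-k}k!/k^k-o(1)$, which eventually exceeds $\varepsilon$.

For learning, take the values $f^*(x)$ to be independent fair bits. With $o(J)$ labels, a fresh input is unseen with probability $1-o(1)$, so the excess Brier score is at least $1/4-o(1)$. Letting $\beta\downarrow0$ finishes the proof. ∎

## D Open Questions

1. Determine the rate for general perturbations when $p$ is known only through a limited unlabeled sample.
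2. Find the sharp dependence on $B$. Our upper and lower bounds differ by a factor of order $B$.
3. Characterize the rate at orders $k\ge3$ for each population and perturbation. Proposition 5 treats only the worst case under Gaussian noise.
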